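# Fastest Distributed Consensus on Petal Networks with Bipartite or Normalized-Matching Leaves

Claude

*Autonomous unpublished manuscript*

*Abstract*— **The Fastest Distributed Consensus (FDC) problem has been solved on petal networks whose leaves are highly symmetric. We remove the symmetry of the leaves in two configurations: possibly different leaves that share a central node and satisfy a balance condition, and copies of one leaf attached to a vertex-transitive core. For every bipartite leaf, with nonnegative weights on the leaf edges, we show that the optimal convergence factor is a generalized eigenvalue of an unweighted multigraph, and that optimal weights come from a transportation problem. For a central node or a complete core, both can be computed exactly in polynomial time. For weights of any sign and arbitrary leaves, we prove a lower bound that depends on the leaves only through the sizes of their distance layers. Nonnegative leaf weights attain it if and only if the layers have the normalized matching property. This solves the unrestricted problem for grid leaves rooted at a corner, among others. Finally, for an arbitrary core with bipartite leaves and nonnegative leaf weights, the same description of the weights holds, up to one scalar per leaf, on all leaves but at most one.**

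*Index Terms*— **Distributed Consensus, Weight Optimization, Petal Networks, Normalized Matching.**

## I. INTRODUCTION

In distributed averaging, each node of a network repeatedly replaces its value by a linear combination of its own value and those of its neighbors. Xiao and Boyd [2] showed that the fastest symmetric weights solve a semidefinite program. Exact solutions have mostly been obtained by reducing this program with the automorphism group of the network [3].

Jafarizadeh [1] solved the problem in this way for petal networks. There, identical leaves share a central node or hang from a complete core. Each leaf is a bundle of paths of equal length, a pair of glued level-regular trees, or a combination of these. Related work treats five special kinds of branches in an arbitrary network [4], complete multipartite cores with path branches [5], and stars with path branches of several lengths [6]. Clique lifts have been treated for the corresponding Markov chain problem [7]. In each case the shape of the branches is prescribed.

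Here a leaf may have any number of cycles and no symmetry. We assign an interval to every node, so that adjacent nodes receive intersecting intervals, and maximize a quadratic ratio of the endpoints. The pattern in which the optimal intervals touch replaces the orbits of the automorphism group. With nonnegative leaf weights, this solves the problem for all bipartite leaves, on a vertex-transitive core or in a balanced central configuration. In these configurations it also solves the problem with unrestricted weights for all leaves with the normalized matching property, which include the leaves of [1] listed above.

Several ingredients have precedents. Lower bounds from graph realizations, the rotation of components about a separator, and the use of one-dimensional realizations for bipartite graphs are due to Göring, Helmberg, Reiss and Wappler [9]–[11]. The touching intervals are modeled on Schramm's treatment of square tilings [12]. When our weights for normalized-matching leaves are lumped over layers, they follow, away from the root, the rule found by Fill and Kahn [8] for birth-and-death chains with a log-concave stationary law; see also [7].

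Section II fixes the notation. Section III states the results and gives examples. Section IV contains the proofs, and Section V lists what remains open.

## II. PRELIMINARIES

### *A. Distributed Consensus*

Let $G$ be a connected graph with real edge weights $w$. Its Laplacian is defined by $x^TL_Gx=\sum_{uv}w_{uv}(x_u-x_v)^2$, and the iteration is $x(t+1)=(I-L_G)x(t)$. The convergence factor is the Second Largest Eigenvalue Modulus (*SLEM*) $r(w)$, the norm of $I-L_G$ on $\mathbf 1^\perp$. Thus $r(w)\le s$ if and only if

$$(1-s)\|x\|^2\le x^TL_Gx\le(1+s)\|x\|^2\quad\text{for all }x\perp\mathbf 1. \tag{1}$$

The FDC problem asks for $\rho(G)=\min_w r(w)$. We write $\kappa(r)=(1+r)/(1-r)$. If the spectrum of $L_G$ on $\mathbf 1^\perp$ lies in $[\lambda_-,\lambda_+]\subset(0,\infty)$, then multiplying $w$ by $2/(\lambda_-+\lambda_+)$ gives $\kappa(r)\le\lambda_+/\lambda_-$.

### *B. Petal Networks and Symmetry*

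Let $R$ be a connected graph with $h\ge2$ nodes and a root $o$. Its *branches* are the components of $R-o$. We consider two configurations, each with a parameter $\gamma$.

- **Central.** Here $G=R$, the root is a cut node, and $\gamma=0$. The leaves are the branches together with $o$. A function $f\ge0$ is *balanced* if no branch carries more than half of $\sum_{v\ne o}f_v$.
- **Cored.** A copy of the leaf $R$ is attached by its root to each node of a connected vertex-transitive graph $C$ with $n\ge2$ nodes. Here $\gamma=\sqrt{\kappa(\rho(C))}\ge1$. A complete core has $\gamma=1$.

We write $\rho_+(G)$ for the optimal *SLEM* when the leaf edges must have nonnegative weights. Core weights and self-weights remain unrestricted.

Since $r(w)$ is convex, averaging $w$ over automorphisms does not increase it [3]. In a cored network we may therefore give all leaves the same weights.

For weights on $R$, let $L$ be the Laplacian and $S$ the signless Laplacian, $x^TSx=\sum w_{uv}(x_u+x_v)^2$. Put $E=e_oe_o^T$.

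### *C. Positive Null Vectors*

*Lemma 1.* Let $M$ be symmetric with nonpositive off-diagonal entries, and let $Mx=0$ for an entrywise positive $x$. Then $M\succeq0$. If the nonzero off-diagonal entries form a connected graph, then $x$ spans the kernel.

This standard fact follows from the identity $y^TMy=-\sum_{u<v}M_{uv}x_ux_v(y_u/x_u-y_v/x_v)^2$.

## III. MAIN RESULTS

### *A. The Interval System of a Rooted Graph*

Fix $R$ and $\gamma\ge0$, and put $\tau=(\gamma-1)/(\gamma+1)\in[-1,1)$. An *arc* is an ordered pair $(u,v)$ of adjacent nodes with $v\ne o$. Let $\mathcal K$ be the cone of pairs $(a,b)$ of real functions on the nodes such that

$$a_o=\tau b_o,\qquad b\ge0,\qquad 0\le a_v\le b_u\ \text{ for every arc }(u,v).$$

Define

$$\sigma=\sigma(R,\gamma)=\max_{(a,b)\in\mathcal K\setminus\{0\}}\frac{2\sum_v a_vb_v}{\sum_v(a_v^2+b_v^2)}. \tag{2}$$

An arc is *tight* if $a_v=b_u$. An edge is tight if one of its arcs is.

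A *solution* consists of a number $s\in(0,1)$, a pair $(a,b)\in\mathcal K$ with all coordinates except possibly $a_o$ positive, and a flow $J\ge0$ on the tight arcs. With $c=s(1+\tau^2)-2\tau$, these must satisfy

$$\sum_uJ_{uv}=b_v-sa_v,\qquad \sum_xJ_{vx}=sb_v-a_v\quad(v\ne o),\qquad \sum_xJ_{ox}=cb_o. \tag{3}$$

A solution defines an unweighted multigraph $\Gamma$. Represent each node $v\ne o$ by a segment with a left end and a right end, and represent $o$ by a single right end. For every tight arc $(u,v)$, glue the right end of $u$ to the left end of $v$. The segments are the edges of $\Gamma$, and we call its vertices *junctions*. Let $A$ and $D$ be its adjacency and degree matrices. Let $E_0$ be the coordinate projection onto the junction $x_0$ that contains the end of $o$.

*Theorem 1.* For every $R$ and $\gamma\ge0$ a solution exists. In every solution $s=\sigma$, and $(a,b)$ is the maximizer of (2), which is unique up to scaling. Moreover, $\sigma$ is the largest root of

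$$\det\big(sD-A+(s(1+\tau^2)-2\tau)E_0\big)=0, \tag{4}$$

and the values of $a$ and $b$ at the junctions form the corresponding null vector.

If $\gamma\in\{0,1\}$, then $\sigma$ is algebraic of degree at most $h$. In that case $\Gamma$, $\sigma$ and a solution with entries in $\mathbb Q(\sigma)$ can be computed exactly in time polynomial in $h$.

For $\gamma=1$, equation (4) says that $\sigma$ is the top eigenvalue of simple random walk on $\Gamma$, killed through one extra edge at $x_0$.

### *B. Petal Networks with Bipartite Leaves*

Given a solution, define the leaf weights by

$$w_{uv}=\frac{J_{uv}}{b_v-a_u}\ \text{ on tight arcs }(u,v),\qquad w=0\ \text{ on the other edges}. \tag{5}$$

In the cored case put $\mu=(1-\tau\sigma)/\gamma$, and give the core its own optimal weights multiplied by $\mu/(1-\rho(C))$. On a complete core this is the weight $1/n$.

*Theorem 2.* Let $G$ be a central or cored petal network. The weights above have *SLEM* at most $\sigma$. In the central case, assume further that $a+b$ is balanced. Then:

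(a) If $R$ is bipartite, then $\rho_+(G)=\sigma$.

(b) If $R$ is bipartite and all its edges are tight, then $\rho(G)=\sigma$. If $G$ is cored, $R$ is bipartite and some edge is not tight, then $\rho(G)<\sigma$.

(c) For every $R$, bipartite or not, $\kappa(\sigma)\le2\kappa(\rho_+(G))$.

By the uniqueness in Theorem 1, balance holds whenever each leaf is isomorphic, as a rooted graph, to another leaf. In particular it holds for identical leaves. For cored networks with bipartite leaves, part (b) determines exactly when negative leaf weights help.

*Example 1.* Take a complete core, and let the leaf consist of paths of lengths $2,2,4$ between $o$ and a node $t$. Orient each edge away from $o$ according to distance, and declare all these arcs tight. Then $\Gamma$ has five junctions, and (4) gives $72s^4-77s^2+12=0$, so $s\approx0.93812$.

Up to scaling, $b_o\approx0.6488$. The right ends are $0.7944$ at the middle nodes of the short paths, and $0.8458$, $s$, $1$ along the interior of the long path. Also $b_t=s$. The flows forced by (3) are positive, so this is a solution. By Theorem 2(b), $\rho(G)=s$.

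*Example 2.* Let the leaf be the cycle $o,u,t,v$ with two pendant nodes attached to $u$. Delete the edge $ut$, and take the solution constructed in Section IV-D for the remaining tree, with $b_o=1$. Then

$$a_t=\frac{s}{2s^2-1}<\frac{s}{3s^2-2}=b_u,\qquad a_u=1<b_t.$$

So it is also a solution for the whole leaf, and $ut$ is not tight. Hence $\rho(G)<\rho_+(G)$ for every vertex-transitive core.

### *C. Leaves with the Normalized Matching Property*

In a fixed branch, let $V_i$ be the set of nodes at distance $i$ from $o$, for $1\le i\le m$, and put $n_i=|V_i|$. We call $R$ *normal* if, in every branch and for every $i\ge2$, each set $X\subseteq V_{i-1}$ has at least $|X|n_i/n_{i-1}$ neighbors in $V_i$. This is the normalized matching property. By the max-flow min-cut theorem, it is equivalent to the existence of probability distributions $p$ on the edges between $V_{i-1}$ and $V_i$ whose two marginals are uniform. Edges inside a layer are allowed.

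Let $\Gamma_0$ be the multigraph with a center $x_0$ and one leg $x_0,x_1,\dots,x_m$ for each branch, where $x_{i-1}$ and $x_i$ are joined by $n_i$ parallel edges. Let $\sigma_0$ be the largest root of (4) for $\Gamma_0$. Let $\varphi$ be its positive null vector, which exists and is unique up to scaling by the Perron–Frobenius theorem. Write $\varphi_i=\varphi(x_i)$.

*Theorem 3.* Let $G$ be a central or cored petal network with arbitrary leaves. In the central case, assume that the function equal to $\varphi_{i-1}+\varphi_i$ on $V_i$ is balanced. Then $\rho(G)\ge\sigma_0$, and $\rho_+(G)=\sigma_0$ if and only if $R$ is normal.

If $R$ is normal, the following weights are optimal among all real weights:

$$w_{uv}=\frac{n_{i-1}n_i}{n_{i-1}+n_i}\,p_{uv}\quad(u\in V_{i-1},\ v\in V_i,\ i\ge2),\qquad w_{ov}=\frac{\varphi_1-\sigma_0\varphi_0}{\varphi_1-\tau\varphi_0}. \tag{6}$$

Edges inside layers have weight zero, and the core is weighted as in Section III-B with $\sigma=\sigma_0$.

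Balance holds here whenever each branch has the same layer sizes as another branch.

Suppose that all branches have the same layer sizes and that $o$ has degree $d$ in $R$. Then $\varphi_1-\sigma_0\varphi_0=c\varphi_0/d$. So $w_{ov}=2/(2+d)$ for a central node, and $w_{ov}=1/(1+d)$ for a complete core.

Suppose that the graph between two consecutive layers is biregular, with degrees $d^+$ and $d^-$. Then $p$ can be taken uniform, and (6) gives $w_{uv}=1/(d^++d^-)$. These two observations give the weights $2/(2+nk)$, $1/2$ and $1/(1+k_i)$ of [1].

Grids of any dimension, rooted at a corner, are normal. This follows from Harper's theorem [13] that a product of graded posets with normalized matching and log-concave rank sizes again has both properties. For the $q\times q$ grid on a complete core, one optimal choice is

$$w_{(x,y),(x+1,y)}=w_{(y,x),(y,x+1)}=\frac{x+1}{2x+2y+3}\qquad(x,y\ge0,\ x+y\le q-2),$$

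extended by the half-turn of the grid. It comes from $p=(x+1)/(i(i+1))$ with $i=x+y+1$.

| Leaf on a complete core | $\rho(G)^2$ | *SLEM* |
|---|---|---|
| $2\times2$ grid | $7/9$ | 0.8819 |
| $3\times3$ grid | $(46+\sqrt{541})/75$ | 0.9610 |
| three-dimensional cube | $(4+\sqrt{10})/8$ | 0.9462 |
| paths of lengths $2,2,4$ (not normal) | $(77+\sqrt{2473})/144$ | 0.9381 |

Table 1. Optimal *SLEM* over all real weights. Grids are rooted at a corner.

### *D. Arbitrary Cores*

The interval system also describes the leaves when the network has no symmetry and no balance.

*Theorem 4.* Let $G$ be obtained from any connected core by attaching bipartite leaves $R_1,\dots,R_n$ at arbitrary nodes, and let $s=\rho_+(G)$. Some weighting attaining $\rho_+(G)$ has the following form on all leaves but at most one. There is $\gamma_j\ge0$ with $\sigma(R_j,\gamma_j)=s$, and the weights on $R_j$ are given by (5) for a solution for $(R_j,\gamma_j)$, with $a_o$ replaced by a suitable number in $[-b_o,b_o)$. The solution may be chosen freely.

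Thus, on each such leaf, the weights away from the root depend on the rest of the network only through $s$. If the leaf is also normal, they are given by the first formula in (6) and do not depend on the rest of the network at all.

## IV. PROOF OF MAIN RESULTS

### *A. The Interval System*

**Existence.** Put $s=\sigma$. The choice $b_o=1$ and $(a_v,b_v)=(1,2)$ for $v\ne o$ shows that $s>0$. The ratio in (2) is at most $1$, with equality only if $a=b$. That would force $b_o=0$, and the arc constraints would then force every coordinate to vanish. Hence $s<1$.

The form $\Phi=\sum_v[s(a_v^2+b_v^2)-2a_vb_v]$ is nonnegative on $\mathcal K$ and vanishes at any maximizer $(a,b)$. The constraints are linear, so Lagrange multipliers exist. Let $J\ge0$ be the multipliers of the arc constraints for $\Phi/2$. They vanish off the tight arcs and satisfy

$$\sum_uJ_{uv}\ge b_v-sa_v,\qquad \sum_xJ_{vx}\le sb_v-a_v\quad(v\neq o),\qquad \sum_xJ_{ox}\le cb_o.$$

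These are equalities when $a_v>0$, $b_v>0$ and $b_o>0$, respectively.

The second inequality gives $a_v\le sb_v$ for $v\ne o$. In particular $b\ne0$. If $v\ne o$ and $b_v>0$, the first inequality gives an arc $(u,v)$ with $J_{uv}>0$. Then $u$ has positive outflow, so $b_u>0$, and

$$0<b_u=a_v<b_v.$$

Repeating this *descent* must end at $o$, so $b_o>0$.

Let $Z=\{v:b_v=0\}$, and let $\varepsilon$ be the least positive value of $b$. On $Z$ we have $a_v=b_v=0$. Replacing both by $\varepsilon$ keeps the pair in $\mathcal K$ and changes $\Phi$ by $-2(1-s)\varepsilon^2|Z|$. Hence $Z$ is empty. The descent now shows that $a_v>0$ for all $v\neq o$, so (3) holds. Thus every maximizer extends to a solution with $s=\sigma$.

**Eigenvectors.** Take any solution. By (3) we have $a_v\le sb_v$ for $v\ne o$, so the descent applies to it. Every node is therefore reached from $o$ along arcs of positive flow, and $a_o<b_o<b_v$ for $v\ne o$. In particular $T=cb_o>0$.

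Put $f=a+b\ge0$ and $g=b-a>0$, so that $f_o=\gamma g_o$. Since $f_v-f_u-g_u-g_v=2(a_v-b_u)$, we have

$$|f_u-f_v|\le g_u+g_v\ \text{ on every edge, with equality exactly on tight edges}. \tag{7}$$

On a tight arc, $f_v-f_u=g_u+g_v=b_v-a_u>0$. The weights (5) are therefore well defined and nonnegative, and their support is connected and spanning. With these weights, $(Lf)_v$ is the inflow minus the outflow at $v$, and $(Sg)_v$ is their sum. By (3),

$$(Lf)_v=(1-s)f_v,\quad (Sg)_v=(1+s)g_v\quad(v\ne o),\qquad (Lf)_o=-T,\quad(Sg)_o=T. \tag{8}$$

For $\gamma>0$ put $\mu=(1-\tau s)/\gamma$. The identities

$$(1-\tau s)(1-\tau)-c=(1-s)(1+\tau),\qquad (1-\tau s)(1+\tau)+c=(1+s)(1-\tau)$$

give $(L+\mu E)f=(1-s)f$ and $(S+\gamma^2\mu E)g=(1+s)g$. For $\gamma=0$ put $\mu=0$; then $f_o=0$ and $Sg=(1+s)g$. Lemma 1 yields

$$x^T(L+\mu E)x\ge(1-s)\|x\|^2,\qquad S+\gamma^2\mu E\preceq(1+s)I. \tag{9}$$

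When $\gamma=0$, the first inequality is asserted only for $x_o=0$; it follows by deleting the row and column of $o$. The eigenvalue $1+s$ in (9) is simple, and so is $1-s$ when $\gamma>0$.

By (7), $f^T(L+\mu E)f=g^T(S+\gamma^2\mu E)g$. Hence

$$\|f\|^2/\|g\|^2=\kappa(s). \tag{10}$$

Equivalently, the ratio in (2) equals $s$.

**Uniqueness.** Let $s',f',g'$ come from another solution. Using the weights of the first solution, (7) and (9) give

$$(1-s)\|f'\|^2\le f'^T(L+\mu E)f'\le g'^T(S+\gamma^2\mu E)g'\le(1+s)\|g'\|^2.$$

By (10), $s'\le s$. By symmetry $s'=s$, so this common value is $\sigma$ and equality holds throughout. After scaling, $g'=g$ and $f'_o=f_o$. Following the tight paths of the first solution from $o$, (7) gives $0\le f'\le f$. Since $\|f'\|=\|f\|$, we obtain $f'=f$.

**The determinant.** The ends glued at a junction $x$ have a common value $\varphi(x)>0$. By the descent, $\Gamma$ is connected and every junction contains a right end. So $\Gamma$ has at most $h$ junctions. It has no loops, since $a_v<b_v$.

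At each junction, the total outflow of the nodes that end there equals the total inflow of the nodes that start there. By (3), this says $(sD-A+cE_0)\varphi=0$. By Lemma 1 the matrix is positive semidefinite, with kernel spanned by $\varphi$. It becomes positive definite when $s$ increases, so $s$ is the largest root of (4).

**Exact computation.** Let $\gamma\in\{0,1\}$. Then (4) is a nonzero integer polynomial of degree at most $h$. For an arc $e=(u,v)$, let $\sigma_e$ be the value of (2) under the additional constraint $a_v=b_u$. By uniqueness, $e$ is tight if and only if $\sigma_e=\sigma$.

A maximizer for $\sigma_e$ is a critical point of the ratio on the subspace defined by its active constraints. That subspace has a basis of indicator vectors of disjoint sets of variables. So $\sigma_e$ is a root of $\det(sD'-A')$, where $D'$ is positive diagonal and both matrices have order at most $2h$ and integer entries of size $O(h)$. By Mahler's root separation bound [15], applied to the squarefree part of the product of the two polynomials, either $\sigma_e=\sigma$ or $|\sigma_e-\sigma|\ge2^{-\mathrm{poly}(h)}$.

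Now use the variables $\xi_v=a_v^2$ for $v\ne o$ and $\eta_v=b_v^2$, and normalize the denominator of (2) to one. The constraints define a rational polytope, and the objective

$$2\tau\eta_o+2\sum_{v\ne o}\sqrt{\xi_v\eta_v}$$

is concave. The ellipsoid method [14], run in the affine hull of this polytope, approximates $\sigma$ and $\sigma_e$ within $2^{-k}$ in time polynomial in $h$ and $k$. This identifies the tight arcs, and hence $\Gamma$.

Equation (4) then gives $\sigma$, and linear algebra over $\mathbb Q(\sigma)$ gives $a$ and $b$. Finally, (3) is a feasible transportation problem over $\mathbb Q(\sigma)$. The shortest augmenting path method solves it with polynomially many additions, subtractions and comparisons. This proves Theorem 1. ∎

### *B. A Lower Bound*

*Lemma 2.* Let $G$ be central or cored. Let $f\ge0$ be a real function and $y\ne0$ a vector-valued function on $R$, such that

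$$f_o\le\gamma|y_o|,\qquad |f_u-f_v|\le|y_u-y_v|\ \text{ on every edge}.$$

In the central case let $f$ be balanced. Let $w$ have *SLEM* $r<1$ and be nonnegative on all copies of the edges where the second inequality is strict. Then $\kappa(r)\ge\|f\|^2/\|y\|^2$.

If equality holds, the leaf weights, averaged over the leaves in the cored case, satisfy $(Lf)_v=(1-r)f_v$ and $(Ly)_v=(1+r)y_v$ for all $v\ne o$.

*Proof.* In the central case $f_o=0$. The sums $M_j$ of $f$ over the branches satisfy the polygon inequality. So there are unit complex numbers $z_j$ with $\sum_jz_jM_j=0$. Let $F=z_jf$ on branch $j$ and $F_o=0$. Then $F\perp\mathbf 1$, and $F$ has the same norm and edge lengths as $f$. By (1),

$$(1-r)\|f\|^2\le\sum w_{uv}(f_u-f_v)^2\le\sum w_{uv}|y_u-y_v|^2\le(1+r)\|y\|^2.$$

Equality makes $F$ and $y$ eigenvectors, which gives the stated equations.

In the cored case, average $w$ over $\mathrm{Aut}(C)$. Then $L_G=I\otimes L+L_C\otimes E$. Let $\nu_-$ and $\nu_+$ be the extreme eigenvalues of $L_C$ on $\mathbf 1^\perp$. Applying (1) to vectors that are constant on each leaf gives $\nu_->0$. The definition of $\gamma$ then gives $\nu_+\ge\gamma^2\nu_-$.

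Applying (1) to tensor products with the corresponding eigenvectors of $L_C$ gives $L+\nu_-E\succeq(1-r)I$ and $L+\nu_+E\preceq(1+r)I$. Therefore

$$(1-r)\|f\|^2\le f^TLf+\nu_-f_o^2\le\sum w_{uv}|y_u-y_v|^2+\nu_+|y_o|^2\le(1+r)\|y\|^2.$$

Equality makes $f$ and $y$ eigenvectors of $L+\nu_-E$ and $L+\nu_+E$, respectively. ∎

### *C. Petal Networks with Bipartite Leaves*

Let $s=\sigma$. Since the weights (5) are nonnegative, $x^TLx\le|x|^TS|x|$. So (9) also gives $L+\gamma^2\mu E\preceq(1+s)I$.

In the central case, the first inequality of (9) holds on a hyperplane. Hence the second smallest eigenvalue of $L$ is at least $1-s$, and $r\le s$.

In the cored case, the spectrum of $L_G$ is the union of the spectra of $L+\nu E$, where $\nu$ runs over the eigenvalues of $L_C$. One of these is $0$ and the others lie in $[\mu,\gamma^2\mu]$. Put

$$\lambda_-=\lambda_{\min}(L+\mu E),\qquad\lambda_+=\lambda_{\max}(L+\gamma^2\mu E).$$

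The blocks with $\nu\ne0$ have spectrum in $[\lambda_-,\lambda_+]$. By rank-one interlacing, so does $L$, except for its smallest eigenvalue. If $\lambda_->0$, that eigenvalue is the zero belonging to $\mathbf 1$. So the spectrum of $L_G$ on $\mathbf 1^\perp$ lies in $[\lambda_-,\lambda_+]$. This argument holds for leaf weights of any sign. For the weights (5) it gives $r\le s$.

If $R$ is bipartite, put $y_v=(-1)^{\mathrm{dist}(o,v)}g_v$. By (7), (10) and Lemma 2, $\rho_+(G)\ge s$, which proves (a). If every edge is tight, Lemma 2 imposes no sign condition, so $\rho(G)=s$.

Now let $G$ be cored, let $R$ be bipartite, and let $uv$ be an edge that is not tight. Give it weight $-t$ in every leaf. At $t=0$, the eigenvalues $\lambda_-=1-s$ and $\lambda_+=1+s$ are simple, with eigenvectors $f$ and $y$. First-order perturbation, (7) and (10) give

$$\frac{d}{dt}\log\frac{\lambda_+}{\lambda_-}\bigg|_{t=0}=-\frac{(g_u+g_v)^2-(f_u-f_v)^2}{(1+s)\|g\|^2}<0.$$

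For small $t>0$, rescaling all weights therefore gives *SLEM* below $s$. This completes (b).

For (c), apply Lemma 2 with $y_v=\sqrt2\,g_ve_v$. Then $|y_u-y_v|^2=2(g_u^2+g_v^2)\ge(g_u+g_v)^2$ and $\|y\|^2=2\|g\|^2$. This proves Theorem 2. ∎

### *D. Leaves with the Normalized Matching Property*

Let $s=\sigma_0$. Put $b_o=\varphi_0$, $a_o=\tau\varphi_0$, and $(a_v,b_v)=(\varphi_{i-1},\varphi_i)$ for $v\in V_i$. The equation at the end of a leg is $s\varphi_m=\varphi_{m-1}$, so $s>0$. Multiplying the null vector equation by $\varphi^T$ shows that the ratio in (2) equals $s$. Since $a_o\ne b_o$, we have $s<1$.

On each leg put $T_i=n_i(\varphi_i-s\varphi_{i-1})$ for $1\le i\le m$, and $T_{m+1}=0$. The null vector equations read

$$T_{i+1}=n_i(s\varphi_i-\varphi_{i-1})\quad(1\le i\le m),\qquad\sum_{\text{branches}}T_1=c\varphi_0. \tag{11}$$

Since $T_i-T_{i+1}=(1-s)n_i(\varphi_{i-1}+\varphi_i)>0$, all of $T_1,\dots,T_m$ are positive. Since $T_i+T_{i+1}=(1+s)n_i(\varphi_i-\varphi_{i-1})$, the sequence $\varphi_i$ is strictly increasing. Thus $(a,b)\in\mathcal K$, and its tight arcs are those from one layer to the next, with $V_0=\{o\}$.

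**Lower bound.** Put $f=a+b$, $g=b-a$, and $y=(-1)^ig$ on $V_i$. On an edge between consecutive layers, $|f_u-f_v|=g_u+g_v=|y_u-y_v|$. On an edge inside a layer both differences vanish. Lemma 2 therefore applies to all real weights. Since $\|f\|^2/\|y\|^2=\kappa(s)$, it gives $\rho(G)\ge s$.

**Normal leaves.** Put $J_{uv}=T_ip_{uv}$ on the arcs from $V_{i-1}$ to $V_i$, with $p_{ov}=1/n_1$. By (11), the equations (3) hold, so this is a solution. By Theorem 2, its weights have *SLEM* at most $s$. For $i\ge2$, (11) gives

$$\frac{T_i}{n_i}+\frac{T_i}{n_{i-1}}=\varphi_i-\varphi_{i-2}=b_v-a_u.$$

So (5) becomes (6), and $\rho(G)=\rho_+(G)=s$.

**Converse.** Suppose that nonnegative leaf weights attain $s$, and average them in the cored case. For $v\in V_i$, let $I_v$ and $O_v$ be the sums of $w_{uv}(g_u+g_v)$ over the neighbors $u$ in $V_{i-1}$ and in $V_{i+1}$, respectively. The equality case of Lemma 2 gives

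$$I_v-O_v=(1-s)f_v,\qquad I_v+O_v=(1+s)g_v.$$

Hence $I_v=T_i/n_i$ and $O_v=T_{i+1}/n_i$. So $p_{uv}=w_{uv}(g_u+g_v)/T_i$ is a probability distribution with uniform marginals for each $i\ge2$, and $R$ is normal. This proves Theorem 3. ∎

### *E. Arbitrary Cores*

Take a weighting $w$ attaining $s=\rho_+(G)<1$, and put $q(x)=x^TL_Gx-(1-s)\|x\|^2$. Condition (1) says that $L_G\preceq(1+s)I$ and that $q$ has only one negative eigenvalue.

Call a leaf *slow* if $q(x)<0$ for some $x$ supported on its nonroot nodes. Two slow leaves would give a two-dimensional negative subspace, so there is at most one. Slowness depends only on the weights of the leaf itself. It therefore suffices to reweight one leaf $R$ that is not slow, keeping all other weights and keeping the *SLEM* at most $s$.

**Choice of $\gamma$.** The Laplacian of the rest of the network is positive semidefinite, as one sees by extending a vector by a constant over $R$. Hence $L\preceq(1+s)I$, and by bipartiteness $S\preceq(1+s)I$. Let $f,g$ come from a solution for $(R,0)$. Since $R$ is not slow, (7) gives

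$$(1-s)\|f\|^2\le f^TLf\le g^TSg\le(1+s)\|g\|^2.$$

By (10), $\sigma(R,0)\le s$. The maximum (2) is continuous in $\tau\in[-1,1]$, and equals $1$ at $\tau=1$, where all coordinates can be taken equal. So $\sigma(R,\gamma)=s$ for some $\gamma\ge0$.

Take any solution for this $\gamma$, scaled so that $b_o=1/2$, and let $T>0$ be its outflow at $o$. For $t\in[0,1)$, replace $a_o$ by $t-1/2$. Denote the resulting functions and weights by $f^t,g^t,w^t$. Then $f^t_o=t$ and $g_o^t=1-t$. Relations (7) and (8) still hold, since their proofs used only $a_o<b_o$ about this coordinate.

**Comparison at the root.** For weights $w$ on $R$, define

$$P_w(x)=x^TLx-(1-s)\sum_{v\ne o}x_v^2,\qquad Q_w(x)=(1+s)\sum_{v\ne o}x_v^2-x^TSx.$$

By (8) and Lemma 1,

$$P_{w^t}(x)\ge-\frac Tt\,x_o^2\quad(t>0),\qquad Q_{w^t}(x)\ge-\frac T{1-t}\,x_o^2. \tag{12}$$

Also, (8) gives $P_{w^t}(f^t)+Q_{w^t}(g^t)=-Tt-T(1-t)=-T$. The edge terms in this sum cancel by (7). For the original weights $w\ge0$ they contribute a nonpositive amount. Hence

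$$P_w(f^t)+Q_w(g^t)\le-T\qquad(0\le t<1). \tag{13}$$

Let $\alpha$ and $\beta$ be the suprema of $-P_w(x)$ and $-Q_w(x)$ over $x_o=1$. The constant vector shows that $\alpha\in(0,\infty]$. We have $\beta\le1+s$ because $S\preceq(1+s)I$. Since $R$ is not slow, $P_w(f^0)\ge0$, and (13) at $t=0$ gives $\beta\ge T$.

If $\alpha<\infty$, then (13) gives $\alpha t^2+\beta(1-t)^2\ge T$ for $0<t<1$. We choose $t=\beta/(\alpha+\beta)$, which yields

$$T/t\le\alpha,\qquad T/(1-t)\le\beta.$$

If $\alpha=\infty$, we choose $t=0$, and the second inequality still holds.

**Replacement.** Replace the weights on $R$ by $w^t$. After changing signs on one color class of $R$, the form $(1+s)\|x\|^2-x^TL_Gx$ is the sum of $Q_w$ and a form $U$ on the rest of the network, including $o$. This sum is nonnegative, so $U(x)\ge\beta x_o^2$. By (12), $U+Q_{w^t}\ge0$. Thus the new Laplacian is at most $(1+s)I$.

Suppose $\alpha<\infty$. A quadratic function that is bounded below attains its minimum. So there is $z$ with $z_o=1$ and $P_w(z)=-\alpha\le-T/t$. For $x$ on $G$, let $\tilde x$ agree with $x$ off $R$ and equal $x_oz$ on $R$. This map is linear, and (12) gives

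$$q_{\rm old}(\tilde x)\le q_{\rm new}(x).$$

A two-dimensional negative subspace for $q_{\rm new}$ would therefore give one for $q_{\rm old}$. So $q_{\rm new}$ has only one negative eigenvalue.

If $\alpha=\infty$, a vector $z$ with $z_o=1$ and $P_w(z)\le-T/t$ exists for every $t\in(0,1)$. The same conclusion holds for each such $t$, and by continuity of $w^t$ it holds at $t=0$. In both cases the new weights satisfy (1). This proves Theorem 4. ∎

## V. CONCLUSION

For cored and balanced central petal networks, the symmetry of the leaves can be replaced by a system of touching intervals. This determines the optimum for all bipartite leaves when the leaf weights are nonnegative. It determines the unrestricted optimum for all normal leaves, and for all bipartite leaves whose edges are tight. With an arbitrary core, the system still describes optimal nonnegative weights on all bipartite leaves but at most one.

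Three cases remain open. When an edge of a bipartite leaf in a cored network is not tight, we show that negative weights help but do not determine the unrestricted optimum. For leaves that are neither bipartite nor normal, we determine $\kappa(\rho_+)$ only within a factor of two. For unbalanced central networks and general cores, Theorem 4 does not give the value of the optimum.
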